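# Tight Trade-offs between Dual Size and Policy Perturbation in Linear Mixture CMDPs with Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed reward, a constrained Markov decision process (CMDP) with horizon $H$ and Slater constant $\gamma$ can be learned with a dual variable of size $O(H/\gamma)$. For adversarial rewards, the PD-POWERS algorithm of Yu, Bae and Lee keeps its dual variable bounded by perturbing the policy in each of the $K$ episodes. We ask how many perturbations are needed, and what a larger dual variable buys in their place. With no perturbation and a dual variable at most $\Lambda$, the best violation at $\widetilde O(\sqrt K)$ regret is $\Theta(H^2K/(\gamma\Lambda^2))$, up to terms of order $\sqrt K$. The lower bound holds for every dual update, and the upper bound improves the standard $O(HK/\Lambda)$. We also determine the trade-off for every number of perturbations, scheduled or adaptive, for both terminal and running violation. Finally, deleting the perturbation from PD-POWERS leaves its regret at $\widetilde O(\sqrt K)$ and makes its worst-case violation $\Theta(K^{2/3})$. The upper bounds hold for linear mixture CMDPs with unknown transitions. Their proofs use the learner's own past policies as comparators.

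## I. Introduction

We consider the problem
$$\max_\pi\ \sum_{k=1}^K V_1^{r^k,\pi}(s_1)\quad\text{subject to}\quad V_1^{g,\pi}(s_1)\ge b,$$
where an adversary chooses the rewards $r^k$ and the constraint is fixed. Primal-dual policy optimization runs exponential weights on $r^k+\lambda_kg$ and adjusts the multiplier $\lambda_k$ over time.

For fixed rewards, strong duality permits clipping $\lambda_k$ at $O(H/\gamma)$ [4], [5]. Yu, Bae and Lee [1] observe that this argument breaks down when rewards change. Their algorithm, PD-POWERS, regularizes the dual update and mixes the policy with the uniform policy in every episode. This gives $\lambda_k=\widetilde O(H^2/\gamma)$. Their proof needs the mixing, but they do not show that an algorithm does. We therefore ask:

*With multipliers at most $\Lambda$ and at most $N$ policy perturbations, how small can the violation be?*

Let $\rho=H/(\gamma\Lambda)$. The answer is $\gamma K\,\Psi_N(\Theta(\rho))$, up to terms of order $\sqrt K$, with $\Psi_N$ given in Table I.

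**Table I.** Terminal violation is measured after episode $K$, and running violation at the worst episode. The last column is the number of perturbations necessary and sufficient for $\widetilde O(\sqrt K)$ regret and violation, when $\Lambda=20H/\gamma$ and $d,H,\gamma$ are fixed.

| Regime | Perturbation times | Violation | $\Psi_N(x)$ | Perturbations |
|---|---|---|---|---|
| (a) | scheduled | terminal | $x^{2N+2}$ | $\Theta(\log K)$ |
| (b) | scheduled | running | $x^2/(N+1)$ | $\widetilde\Theta(\sqrt K)$ |
| (c) | adaptive | terminal | $x^2\,\mathbb 1\{N=0\}$ | $1$ |
| (d) | adaptive | running | $x^{N+2}$ | $\Theta(\log K)$ |

We make three contributions.

- One algorithm attains every row in linear mixture CMDPs. Its regret matches the unconstrained bound of [17] up to logarithms, without the $H^5\sqrt K/\gamma^2$ term of [1].
- We prove matching lower bounds for all learners that approximately follow the leader between perturbations, whatever their dual update. Without perturbation, a cap of $O(H/\gamma)$ forces linear regret or violation. Square-root rates then need multipliers of order $K^{1/4}$, and this size suffices.
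- Unperturbed PD-POWERS has violation exponent exactly $2/3$. The standard argument [6] gives only $3/4$.

### A. Additional Related Works

Uniform mixing was used for drift analysis in [7], [8], and periodic mixing in [2]. Interval regret guarantees keep multipliers bounded, whereas an ordinary no-regret guarantee is not enough [9], [10]. These are the closest negative results. They concern generic regret minimizers, while ours apply to exponential weights itself under every dual update, and are tight.

Exponential Lyapunov functions give square-root rates without Slater's condition [11], [12]. They were recently used for linear CMDPs without mixing [3], with data-dependent policy resets and multipliers capped at $K^8$. Those works do not minimize the size of the multiplier. To our knowledge, no earlier work obtains the inverse-square dependence on $\Lambda$, or a lower bound relating $\Lambda$ and $N$.

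We borrow several ideas. The closed-form multiplier is from [13], and bounding its sum through Slater's condition appears in [14]. The plan for regime (c) adapts the recovery phase of [15], and we include it to complete the table. Luring a leader-following learner and then switching rewards is the idea of [16].

## II. Problem Formulation

**Notation.** We write $[x]_+=\max\{x,0\}$, and $[x]_{[a,b]}$ for the projection onto $[a,b]$. Logarithms are natural, and $\widetilde O$ hides logarithmic factors.

**Finite-Horizon CMDP.** The state set $\mathcal S$ and action set $\mathcal A$ are finite, with $|\mathcal A|\ge2$. Each episode starts at $s_1$ and has $H$ steps, with unknown kernels $P_h$. The functions $g_h:\mathcal S\times\mathcal A\to[0,1]$ and the threshold $b\in[0,H]$ are known.

Before episode $k$, the learner picks a Markov policy $\pi^k$, and the adversary uses the past to pick rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$. The learner sees its trajectory and then all of $r^k$. We write $V^{\ell,\pi}=\mathbb E_\pi[\sum_h\ell_h(s_h,a_h)]$ and define
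$$\mathrm{Reg}(k)=\max_{\pi:\,V^{g,\pi}\ge b}\sum_{j\le k}\big(V^{r^j,\pi}-V^{r^j,\pi^j}\big),\qquad \mathrm{Vio}(k)=\Big[\sum_{j\le k}\big(b-V^{g,\pi^j}\big)\Big]_+.$$

Let $\overline{\mathrm{Reg}}$ and $\overline{\mathrm{Vio}}$ be the maxima over $0\le k\le K$. The worst cases of $\overline{\mathrm{Reg}}$ and $\mathrm{Reg}(K)$ coincide, because the adversary can switch to zero rewards. We let $\mathcal V$ denote $\mathrm{Vio}(K)$ in regimes (a) and (c), and $\overline{\mathrm{Vio}}$ in regimes (b) and (d).

**Assumption 1 (Slater condition).** Some policy $\bar\pi$ satisfies $V^{g,\bar\pi}\ge b+\gamma$, with $\gamma>0$.

**Linear Mixture CMDP.** As in [1], $P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle$ for known features in $\mathbb R^d$ and unknown parameters with $\|\theta_h^*\|_2\le B$. Also, $\|\sum_{s'}\phi(s'|s,a)V(s')\|_2\le1$ for all $V:\mathcal S\to[0,1]$.

**Learners.** The lower bound concerns the following class.

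**Definition 1.** Suppose that after each episode $k$, a learner picks $\lambda_k\in[0,\Lambda]$ by an arbitrary rule. It also declares at most $N$ perturbations between episodes, which divide the run into *stages*. On a given CMDP, it is a *$(\Lambda,N,\sigma)$-learner* if the following always holds. When the stage containing episode $k$ starts at $k_0$, the policy $\pi^k$ maximizes
$$\pi\mapsto\sum_{j=k_0}^{k-1}\big(V^{r^j,\pi}+\lambda_jV^{g,\pi}\big)$$
to within $\sigma$. Perturbations are *scheduled* if their times are fixed before the run, and *adaptive* if they may depend on the past.

The class includes follow-the-regularized-leader with any, possibly changing, regularizer of range at most $\sigma$.

## III. Proposed Algorithm

Our algorithm is called PD-REPAY. Its parameters are
$$\iota=\log(|\mathcal A|K),\qquad \alpha=\frac1H\sqrt{\frac{\iota}{K}},\qquad R=H^2\sqrt{K\iota},\qquad n_0=\lceil R/H\rceil .$$
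Thus $R=H\iota/\alpha=\alpha H^3K$.

> **Algorithm 1: PD-REPAY**
>
> **Require:** a cap $\Lambda$, and a plan giving the stages and surcharges $\xi_k\in[0,\gamma/2]$.
>
> **Initialize:** $\pi^1=\pi_{\rm unif}$.
>
> For $k=1,\dots,K$:
> 1. If $k>1$ starts a stage, replace $\pi^k$ by $(1-1/K)\pi^k+\pi_{\rm unif}/K$.
> 2. Play $\pi^k$, receive $r^k$, and compute the estimates of Lemma 1.
> 3. Set $b_k=b+\xi_k$, and compute $\lambda_k$ and $o_k$ by (2).
> 4. Compute $\pi^{k+1}$ by (1).

### A. Challenges in Algorithm Design

A long period of low reward can leave the safe policy far behind in cumulative score. A bounded multiplier needs many episodes to bring it back, and the adversary can reward a slightly infeasible policy in the meantime. A perturbation erases this lag.

We therefore record the violation that occurs while the multiplier is at its cap, and repay it after a perturbation by raising the threshold. Each recorded unit lowers the regret bound by $\Lambda$, while repaying it costs only $O(H/\gamma)$.

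### B. Description of PD-REPAY

**Policy Optimization.** We use the exponentiated step
$$\pi_h^{k+1}(\cdot|s)\propto\pi_h^k(\cdot|s)\exp\big(\alpha(Q_{k,h}^r(s,\cdot)+\lambda_kQ_{k,h}^g(s,\cdot))\big).\tag{1}$$

**Regularized Dual Update.** PD-POWERS takes a gradient step on a quadratically regularized dual objective. We minimize such an objective exactly over $[0,\Lambda]$. With $\widehat V_k^g$ the estimated constraint value and $v_k=b_k-\widehat V_k^g$, set
$$\lambda_k=\Big[\frac{v_k}{\alpha H^3}\Big]_{[0,\Lambda]},\qquad o_k=[v_k-\alpha H^3\Lambda]_+.\tag{2}$$
We call $o_k\in[0,H]$ the *overflow*.

**Plans.** Stages are numbered from $0$. Let $O_t$ be the overflow accumulated in stage $t$. Stage $0$ has no surcharge, and it is the only stage when $N=0$.

- **(a)** Let $q=(9\rho)^2$, and let $N'$ be the largest $t\le N$ with $q^tK\ge n_0$. For $1\le t\le N'$, stage $t$ has length $K_t=\lfloor q^tK\rfloor$ and constant surcharge $\min\{O_{t-1}/K_t,\gamma/2\}$. Stage $0$ takes the remaining episodes.
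- **(b)** Use $\min\{N+1,\lfloor K/n_0\rfloor\}$ stages whose lengths $K_t$ differ by at most one. The surcharges are as in (a).
- **(c)** End stage $0$ after the first episode $k$ with $O_0\ge\gamma(K-k)/4$. Use surcharge $\gamma/2$ in all remaining episodes.
- **(d)** Let $N'=\min\{N,\lceil\log K\rceil\}$ and $W_t=24\gamma\rho^2K(4\rho)^{N'-t}$. Stage $t<N'$ ends once $O_t\ge W_t$. Stage $t\ge1$ has surcharge $\gamma/2$ in its first $\lceil2W_t/\gamma\rceil$ episodes, and none afterwards.

In every plan, $b_k$ is nonincreasing within each stage.

**Parameter Estimation.** We use the weighted ridge regression of [1] unchanged.

**Lemma 1** ([1], Lemmas 1 and 2 and the optimism lemma in its appendix)**.** Let $K\ge d^3H^3$. The estimator returns $Q_{k,h}^\ell\in[0,H]$ and $V_{k,h}^\ell(s)=\langle\pi_h^k(\cdot|s),Q_{k,h}^\ell(s,\cdot)\rangle$, with $V^\ell_{k,H+1}=0$. Here $\ell\in\{r,g\}$, and $r$ stands for $r^k$ in episode $k$. Write $\widehat V_k^\ell=V_{k,1}^\ell(s_1)$. On an event $\mathcal E$ of probability at least $1-6\delta$, for all $k,h,\ell$,
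$$Q_{k,h}^\ell\ge\ell_h+P_hV_{k,h+1}^\ell,\qquad \widehat V_k^\ell\ge V^{\ell,\pi^k},\qquad\sum_{k=1}^K\big(\widehat V_k^\ell-V^{\ell,\pi^k}\big)\le\mathcal B,$$
where $\mathcal B=\widetilde O(\sqrt{dH^4K}+\sqrt{d^2H^3K})$.

The proofs in [1] require only that $\pi^k$ and $r^k$ are fixed before episode $k$. They do not use the policy or dual update. When the kernel is known, exact evaluation has the same properties with $\mathcal B=0$. For $H=1$, the regression estimator is itself exact.

**Remark 1.** Consider a one-state CMDP with exact evaluation. There, $Q_{k,h}^\ell-\ell_h$ does not depend on the action. Within a stage, (1) therefore maximizes
$$\Big\langle p,\sum_{j=k_0}^{k-1}(r_h^j+\lambda_jg_h)\Big\rangle-\frac1\alpha\mathrm{KL}(p\|\pi_h^{k_0})$$
over distributions $p$. If all probabilities are at least $p_{\min}$ when each stage starts, Definition 1 holds with $\sigma=H\log(1/p_{\min})/\alpha$. For PD-REPAY, this gives $\sigma=R$.

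## IV. Analysis

We state the three theorems and then the lemmas behind them. The appendices contain the proofs.

**Theorem 1.** Suppose that Assumption 1 holds, $\Lambda\ge20H/\gamma$, and $K\ge\max\{d^3H^3,64H^2\iota^3\}$. In each regime, PD-REPAY makes at most $N$ perturbations. With probability at least $1-6\delta$,
$$\overline{\mathrm{Reg}}\le\mathcal B+O(R\log K),\qquad \mathcal V\le\gamma K\,\Psi_N(10\rho)+O\big(\mathcal B+R\log K+HR/\gamma\big).$$
For $N=0$, the algorithm does not use $\gamma$, and the violation bound also holds for $\sum_k[b-V^{g,\pi^k}]_+$.

**Theorem 2.** Let $0<\gamma\le H/2$, $\Lambda\ge H/\gamma$ and $\sigma\ge H$. There is a known CMDP with one state, four actions and Slater constant $\gamma$ with the following property. In each regime, for every $(\Lambda,N,\sigma)$-learner, some adversary ensures on every sample path that
$$\mathcal V+\frac{24\gamma}{H}\,\overline{\mathrm{Reg}}\ \ge\ \gamma K\,\Psi_N(2^{-17}\rho)-\frac{4\sigma}{\Lambda}.$$

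This adversary observes past multipliers and perturbations. Against a deterministic learner, it is a fixed reward sequence. A one-state CMDP is a linear mixture CMDP in every dimension, so the two theorems give Table I for $\sigma=\widetilde O(\sqrt K)$.

**Theorem 3.** Run PD-POWERS with mixing parameter $\theta=0$ and its other parameters as in [1, Theorem 1]. Suppose that Assumption 1 holds and $K\ge\max\{25,d^3H^3,H^4\log^2|\mathcal A|\}$. With probability at least $1-6\delta$,
$$\overline{\mathrm{Reg}}\le\mathcal B+O(H^3\sqrt K\log|\mathcal A|),$$
$$\overline{\mathrm{Vio}}\le9H^{4/3}\gamma^{-1/3}K^{2/3}+O\big(\mathcal B+H^2\sqrt{K\log|\mathcal A|}+H^2\sqrt K/\gamma\big).$$
Conversely, let $H=1$, $\gamma\le1/2$ and $K\ge\max\{25,\gamma^{-4}\}$. Then some instance has $\mathrm{Vio}(K)\ge c\gamma^{-1/3}K^{2/3}-C\sqrt K$, for absolute constants $c,C>0$.

### A. Limitations of Fixed-Comparator Analysis

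Define the potential
$$\Phi_k(\pi)=\frac1\alpha\,\mathbb E_\pi\Big[\sum_{h=1}^H\mathrm{KL}\big(\pi_h(\cdot|s_h)\,\|\,\pi_h^k(\cdot|s_h)\big)\Big].$$
In the next lemma, $\Phi_{k+1}$ is evaluated before any perturbation that follows episode $k$.

**Lemma 2.** On $\mathcal E$, for any $\alpha>0$ and $\lambda_k\ge0$, step (1) satisfies, for all $\pi$ simultaneously,
$$\Phi_{k+1}(\pi)-\Phi_k(\pi)\le\widehat V_k^r-V^{r^k,\pi}+\lambda_k(\widehat V_k^g-V^{g,\pi})+\tfrac14\alpha H^3(1+\lambda_k^2).\tag{3}$$
Under the dual update (2),
$$\Phi_{k+1}(\pi)-\Phi_k(\pi)+\Lambda o_k\le\widehat V_k^r-V^{r^k,\pi}+\lambda_k(b_k-V^{g,\pi})+\tfrac14\alpha H^3.\tag{4}$$

For $N=0$, summing (4) with a feasible comparator bounds the total overflow by $O(HK/\Lambda)$. This charges $H$ to every episode, although only $O(HK/(\gamma\Lambda))$ episodes have $\lambda_k=\Lambda$. We cannot restrict the sum to those episodes, because the comparator's potential may already be of order $HK$ when they begin.

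### B. Our Analysis

The learner's own policy satisfies $\Phi_j(\pi^j)=0$. We can therefore restart the analysis at no cost whenever that policy is nearly feasible. Set
$$e_k=\widehat V_k^g-V^{g,\pi^k}+\alpha H^3\lambda_k,$$
which is nonnegative on $\mathcal E$.

**Lemma 3.** Under the conditions of Theorem 1, let $I$ be the first $T$ episodes of a stage. On $\mathcal E$,
$$\sum_{k\in I}\lambda_k\le\frac{2(R+2HT)}{\gamma},\qquad\sum_{k\in I}o_k\le24\gamma\rho^2T+\frac{\gamma n_0}{6}+6\sum_{k\in I}e_k.$$

For the lower bound, let $\nu=H/(24\gamma)$, $\epsilon=\rho\gamma/128$ and $b=H/2$. At every step, the constraint function is $g_h(a)=1/2+x(a)/H$. The adversary uses two reward functions.

| Action $a$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| slack $x(a)$ | $-\epsilon$ | $0$ | $\epsilon$ | $\gamma$ |
| calm reward | $1$ | $1$ | $1-\nu\epsilon/H$ | $0$ |
| bait reward | $1$ | $0$ | $0$ | $0$ |

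Small multipliers let action 4 fall far behind. Large multipliers push the learner to actions 3 and 4, which costs regret.

An *attack of length $M$* starts at the beginning of a stage. Let $n$ be the largest multiple of $8$ that is at most $\rho M/24$. The first $M-n$ episodes are calm. If their multipliers sum to at least $2\nu M$, the last $n$ episodes are also calm. Otherwise, the last $n$ episodes use the bait reward.

**Lemma 4.** Under the conditions of Theorem 2, let
$$\kappa=\frac{\rho^2}{12288},\qquad M\ge M_*:=\frac{49152\,\sigma}{\rho H}.$$
Suppose that an attack of length $M$ lies within one stage and ends at episode $k_1$. Suppose also that $m$ episodes before the attack used the bait reward, and the others were calm. Then
$$\mathrm{Vio}(k_1)+\overline{\mathrm{Reg}}/\nu\ \ge\ \kappa\gamma M-25\gamma m.$$

## V. Limitations

The bounds match up to a constant factor in $\Lambda$ and additive terms of order $\sqrt K$. We have not optimized the constants, and we report no experiments. The lower bound is for the learners of Definition 1, so it does not cover methods that forget by other means, such as Euclidean projected gradient ascent. For $N\ge1$, our plans need a known $\gamma$ satisfying Assumption 1, which PD-POWERS does not. We treat one constraint and inherit the computational cost of the estimator in [1].

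## VI. Conclusion

Under adversarial rewards, unperturbed policy optimization cannot make both regret and violation sublinear with a multiplier bounded independently of $K$. Its best violation falls with the square of the multiplier. Perturbations make a bound of $O(H/\gamma)$ sufficient again, and Table I gives the number required.

## Appendix A. Proof of Lemma 2

Fix a step and a state, and suppress them in the notation. Let $Q=Q_{k,h}^r+\lambda_kQ_{k,h}^g$, which takes values in $[0,H(1+\lambda_k)]$. Hoeffding's lemma gives
$$\begin{aligned}\mathrm{KL}(\pi\|\pi^{k+1})-\mathrm{KL}(\pi\|\pi^k)&=\log\langle\pi^k,e^{\alpha Q}\rangle-\alpha\langle\pi,Q\rangle\\&\le\alpha\langle\pi^k-\pi,Q\rangle+\tfrac18\alpha^2H^2(1+\lambda_k)^2.\end{aligned}$$
Lemmas 1 and 5 give, for $\ell\in\{r,g\}$,
$$\mathbb E_\pi\Big[\sum_h\langle\pi_h^k-\pi_h,Q_{k,h}^\ell\rangle\Big]\le\widehat V_k^\ell-V^{\ell,\pi}.$$
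Sum the first inequality over $h$, apply $\mathbb E_\pi$, and divide by $\alpha$. Since $(1+\lambda_k)^2\le2(1+\lambda_k^2)$, this proves (3).

By (2), $\lambda_kv_k=\alpha H^3\lambda_k^2+\Lambda o_k$. Substituting $\widehat V_k^g=b_k-v_k$ into (3) proves (4). ∎

## Appendix B. Proof of Lemma 3

Number the episodes of $I$ as $1,\dots,T$. At the start of a stage, every action has probability at least $1/(|\mathcal A|K)$, so $\Phi_1(\pi)\le R$ for all $\pi$. Since $\alpha H^3\le H$, inequality (4) gives
$$\Phi_{k+1}(\pi)-\Phi_k(\pi)+\Lambda o_k\le2H+\lambda_k(b_k-V^{g,\pi}).\tag{5}$$
Taking $\pi=\bar\pi$ and summing, we obtain for every $T'\le T$ that
$$\Lambda\sum_{k\le T'}o_k+\frac\gamma2\sum_{k\le T'}\lambda_k\le R+2HT'.\tag{6}$$
This proves the first claim.

Let $u_k=b_k-V^{g,\pi^k}$. We have $[v_k]_+=\alpha H^3\lambda_k+o_k$ and $v_k\le u_k$. Hence
$$u_k\le o_k+e_k,\qquad o_k\le[u_k]_+.\tag{7}$$
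Call episode $k$ *capped* if $\lambda_k=\Lambda$, and *bad* if $u_k>H/\Lambda$. By (6), at most $2(R+2HT)/(\gamma\Lambda)$ episodes are capped. An uncapped episode has $o_k=0$. By (7), at most $(\Lambda/H)\sum_Ie_k$ episodes are both bad and uncapped.

Consider a maximal run $j+1,\dots,j+l$ of bad episodes. If $j\ge1$, then episode $j$ is not bad. The thresholds are nonincreasing, so
$$b_k-V^{g,\pi^j}\le u_j\le H/\Lambda\qquad\text{for all }k\ge j.$$
Sum (5) from $j$ to $j+l$ with $\pi=\pi^j$. Using $\Phi_j(\pi^j)=0$ and $0\le\lambda_k\le\Lambda$, we get
$$\Lambda\sum_{k=j+1}^{j+l}o_k\le3H(l+1)\le6Hl.$$
If $j=0$, then (6) bounds the same quantity by $R+2Hl$.

An episode that is not bad has overflow at most $H/\Lambda$, and has none unless it is capped. Adding all contributions,
$$\begin{aligned}\sum_Io_k&\le\frac R\Lambda+\frac{6H}{\Lambda}\Big(\frac{2(R+2HT)}{\gamma\Lambda}+\frac\Lambda H\sum_Ie_k\Big)\\&=24\gamma\rho^2T+(1+12\rho)\frac R\Lambda+6\sum_Ie_k.\end{aligned}$$
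Finally, $R/\Lambda\le\gamma\rho n_0$ and $\rho\le1/20$, so the middle term is at most $\gamma n_0/6$. ∎

## Appendix C. Proof of Theorem 1

We work on $\mathcal E$. The condition on $K$ gives $\iota\ge1$, $n_0\ge8$, $K\ge4\iota n_0$ and $\gamma n_0\le2R$.

In plans (a) and (b), every stage has length at least $n_0$. For stage $0$ of plan (a), this follows from $q<1/4$, which gives $K_0\ge2K/3$. Plans (c) and (d) have at most $\log K+2\le3\iota$ stages. Thus every plan has at most $K/n_0$ stages.

Lemma 3 and $R\le Hn_0$ now give $\sum_k\lambda_k\le6HK/\gamma$. Therefore
$$e:=\sum_{k=1}^Ke_k\le\mathcal B+6HR/\gamma.$$
Let $e^{(t)}$ be the part of this sum from stage $t$.

**Regret.** A perturbation raises $\Phi(\pi)$ by at most $(H/\alpha)\log(K/(K-1))\le2R/K$. Sum (4) over the first $k$ episodes for any feasible $\pi$, and apply Lemma 1. This gives
$$\mathrm{Reg}(k)\le\mathcal B+4R+\sum_{j\le k}(\lambda_j\xi_j-\Lambda o_j).\tag{8}$$
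Let $C_t$ be the sum of $\lambda_j\xi_j$ over stage $t\ge1$. We bound it by the first claim of Lemma 3.

- In (a) and (b), $R\le HK_t$, so $C_t\le(O_{t-1}/K_t)(6HK_t/\gamma)\le\Lambda O_{t-1}$.
- In (c), stage $1$ has length $T\le4O_0/\gamma$, so $C_1\le R+2HT\le R+\Lambda O_0$.
- In (d), $C_t\le R+2H+4HW_t/\gamma$. The last term equals $\Lambda W_{t-1}\le\Lambda O_{t-1}$.

In (8), each $\Lambda O_{t-1}$ is cancelled by the preceding stage. The remaining terms total $O(R\log K)$, which proves the regret bound.

**Violation.** Let $D_k=\sum_{j\le k}(o_j-\xi_j)$. By (7),
$$\sum_{j\le k}(b-V^{g,\pi^j})\le D_k+e.$$
It suffices to bound $D_k$ at the relevant times.

*Plans (a) and (b).* Both satisfy $K_t\ge72\rho^2K_{t-1}$. In (a), this follows from $K_t\ge\frac89q^tK$ and $K_{t-1}\le q^{t-1}K$. In (b), it follows from $K_t\ge K_{t-1}/2$. Since also $K_t\ge n_0$, Lemma 3 gives
$$O_{t-1}\le\gamma K_t/2+6e^{(t-1)}.$$
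So the surcharges of stage $t$ repay all but at most $6e^{(t-1)}$ of $O_{t-1}$.

In (a), this leaves the overflow of the last stage, and
$$D_K\le24\gamma\rho^2q^{N'}K+\gamma n_0/6+6e\le\gamma Kq^{N+1}+\gamma n_0+6e.$$
Here we used that $q^{N'+1}K<n_0$ if $N'<N$.

In (b), only the current and preceding stages can still await repayment. Every stage has length at most $2K/(N+1)+4n_0$. Hence, for all $k$,
$$D_k\le96\gamma\rho^2K/(N+1)+\gamma n_0+6e.$$

*Plan (c), with $N\ge1$.* Let $T\ge0$ be the length of stage $1$. The stopping rule gives $O_0\le\gamma T/4+2H$. Lemma 3 gives $O_1\le\gamma T/4+\gamma n_0/6+6e$. The surcharges total $\gamma T/2$, so
$$D_K\le2H+\gamma n_0+6e.$$

*Plan (d).* At any time, the overflow of stage $t$ is at most $W_t+H+\gamma n_0/6+6e^{(t)}$. For $t<N'$ this follows from the stopping rule, and for $t=N'$ from Lemma 3.

For $t\ge1$, we claim that every partial sum of $o_j-\xi_j$ within stage $t$ is at most $H+\gamma n_0/6+6e^{(t)}$. While the surcharge is active, this follows from Lemma 3 and $24\rho^2\le1/2$. Afterwards, it holds because the surcharges total at least $W_t$. Thus, for all $k$,
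$$D_k\le W_0+(N'+1)(H+\gamma n_0/6)+6e.$$
If $N'=N$, then $W_0\le\gamma K(10\rho)^{N+2}$. Otherwise $N'\ge\log K$, and $W_0\le\gamma$.

*The case $N=0$.* By (7) and Lemma 3,
$$\sum_k[b-V^{g,\pi^k}]_+\le O_0+e\le24\gamma\rho^2K+\gamma n_0+7e.$$
This completes the proof. ∎

## Appendix D. Proof of Lemma 4

Let $p_k(a)=H^{-1}\sum_h\pi_h^k(a)$. The signed violation in episode $k$ is
$$\epsilon p_k(1)-\epsilon p_k(3)-\gamma p_k(4).$$
Always playing action 2 is feasible. Against this policy, a bait episode has regret at least $-H$. A calm episode has regret
$$\nu\epsilon p_k(3)+Hp_k(4)\ \ge\ \nu\,[V^{g,\pi^k}-b]_+.\tag{9}$$

Let the attack start at episode $k_0$. Give action $a$ the score
$$\sum_{j=k_0}^{k-1}\big(Hr^j(a)+\lambda_jx(a)\big).$$
By Definition 1, actions that trail the best score by at least $z>0$ have total $p_k$-mass at most $\sigma/z$.

Put $G=\nu\epsilon M=\rho HM/3072$. Since $M\ge M_*$ and $\sigma\ge H$,
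$$\sigma\le G/16,\qquad n\ge\rho M/48,\qquad G\le Hn/64,\qquad\epsilon n/2\ge\kappa\gamma M.$$
Let $L$ be the sum of the first $M-n$ multipliers of the attack.

*Case 1: $L\ge2\nu M$.* In each of the last $n$ episodes, action 3 leads actions 1 and 2 by at least $\epsilon L-\nu\epsilon M\ge G$. Hence $p_k(3)+p_k(4)\ge15/16$. Since $\nu\epsilon\le H$, each of these episodes has regret at least $\nu\epsilon/2$. Therefore
$$\overline{\mathrm{Reg}}\ge\nu\epsilon n/2-Hm.$$
Dividing by $\nu$ proves the claim, because $H/\nu=24\gamma$.

*Case 2: $L<2\nu M$.* Throughout the attack, the multipliers sum to at most $L+\Lambda n\le3\nu M$. In the last $n$ episodes, action 1 therefore leads action 4 by at least
$$H(M-n)-6\gamma\nu M\ge HM/2.$$
It follows that $\gamma p_k(4)\le2\gamma\sigma/(HM)\le\epsilon/192$, and so $p_k(4)\le1/192$.

After $i$ bait episodes of this attack, action 1 leads actions 2 and 3 by at least $Hi-6G$. For $i\ge n/8$, this lead is at least $2G$, so $p_k(2)+p_k(3)\le1/32$.

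The signed violation is thus at least $0.9\epsilon$ in each of the last $7n/8$ episodes. In each of the preceding $n/8$ episodes, it is at least $-1.01\epsilon$. These $n$ episodes contribute at least $\epsilon n/2$ in total.

Before them, the calm episodes have total regret at most $\overline{\mathrm{Reg}}+Hm$. By (9), their total slack is at most $\overline{\mathrm{Reg}}/\nu+24\gamma m$. The earlier bait episodes add slack at most $\gamma m$. Hence
$$\mathrm{Vio}(k_1)\ge\epsilon n/2-\overline{\mathrm{Reg}}/\nu-25\gamma m.\qquad∎$$

## Appendix E. Proof of Theorem 2

**Scheduled perturbations.** The claimed bounds decrease with $N$, so we may assume that there are exactly $N+1$ stages.

Choose a stage of length $M$ that ends at episode $k_1$. Use calm rewards before it, and attack for its whole length. Then
$$\mathrm{Vio}(k_1)+\overline{\mathrm{Reg}}/\nu\ge\kappa\gamma M-4\sigma/\Lambda.\tag{10}$$
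For $M\ge M_*$, this follows from Lemma 4 with $m=0$. For $M<M_*$, the right side is negative, because $\kappa\gamma M_*=4\sigma/\Lambda$.

For regime (b), choose the longest stage, which has $M\ge K/(N+1)$.

For regime (a), let $T_t$ be the number of episodes remaining when stage $t$ starts, and set $T_{N+1}=0$. Put $z=\kappa/3=(\rho/192)^2$. Choose the largest $t$ with $T_t\ge z^tK$. It exists because $T_0=K$, and it satisfies $t\le N$ and $T_{t+1}<z^{t+1}K$.

Each episode after stage $t$ cancels at most $\gamma$ units of violation. Applying (10) to this stage gives
$$\begin{aligned}\mathrm{Vio}(K)+\overline{\mathrm{Reg}}/\nu+4\sigma/\Lambda&\ge\gamma\big(\kappa(T_t-T_{t+1})-T_{t+1}\big)\\&\ge\gamma K(3z^{t+1}-2z^{t+1})\ \ge\ \gamma Kz^{N+1}.\end{aligned}$$

**Adaptive perturbations.** Regime (c) coincides with (a) when $N=0$, and its claim is trivial when $N\ge1$.

For regime (d), put $z=2^{-17}\rho$ and $X_t=\frac12Kz^{N-t}$ for $0\le t\le N$. Observe that
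$$2^{-16}\gamma\rho^2X_0\ge\gamma Kz^{N+2}.\tag{11}$$
If $X_0<2M_*$, the left side is below $4\sigma/\Lambda$, and there is nothing to prove. Otherwise $M_t:=\lfloor X_t\rfloor\ge X_t/2\ge M_*$ for all $t$.

At the start of stage $t$, launch an attack of length $M_t$. If a perturbation interrupts it, abandon it and launch the next one. There are at most $N$ perturbations and $\sum_tM_t\le K$, so some attack $t$ is completed. The number of bait episodes before it satisfies
$$m\le\frac{\rho}{24}\sum_{s<t}X_s\le\frac{\rho zX_t}{12}.$$
Lemma 4 gives
$$\overline{\mathrm{Vio}}+\overline{\mathrm{Reg}}/\nu\ge\gamma\rho^2X_t\Big(\frac1{24576}-\frac{25}{12\cdot2^{17}}\Big)\ge2^{-16}\gamma\rho^2X_0.$$
Now apply (11). ∎

## Appendix F. Proof of Theorem 3

In this appendix, $\alpha=1/(H^2\sqrt K)$ and $\eta=1/(H\sqrt K)$. The algorithm uses (1) with $\lambda_k=Y_k$, where $Y_1=0$ and
$$Y_{k+1}=[Y_k+\eta\Delta_k]_+,\qquad\Delta_k=b-\widehat V_k^g-\alpha H^3(1+Y_k).$$
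We work on $\mathcal E$.

**Drift.** Since $\Delta_k\le H$, we have $Y_k\le\sqrt K$ for $k\le K+1$. Hence $|\Delta_k|\le3H$, and
$$\frac{Y_{k+1}^2-Y_k^2}{2\eta}\le Y_k\Delta_k+\frac92\eta H^2.$$
Let $E_k(\pi)=\Phi_k(\pi)+Y_k^2/(2\eta)$. When we add (3), the regularizer absorbs the term in $Y_k^2$, and we obtain
$$E_{k+1}(\pi)-E_k(\pi)\le\widehat V_k^r-V^{r^k,\pi}+Y_k(b-V^{g,\pi})+5H/\sqrt K.\tag{12}$$
The right side is at most $2H+Y_k(b-V^{g,\pi})$. Also,
$$E_1(\pi)\le E:=H^3\sqrt K\log|\mathcal A|\le HK.$$

Summing (12) with feasible comparators gives $\overline{\mathrm{Reg}}\le\mathcal B+E+5H\sqrt K$. Summing it with $\bar\pi$ gives
$$\sum_{k\le K}Y_k\le S:=3HK/\gamma.$$

Let $u_k=b-V^{g,\pi^k}$ and $\bar Y=\max_{k\le K+1}Y_k$. We have $\Delta_k\le(Y_{k+1}-Y_k)/\eta$ and $\alpha H^3(K+S)\le4H^2\sqrt K/\gamma$. So every interval $I$ of episodes satisfies
$$\sum_{k\in I}u_k\le\bar Y/\eta+\bar e,\qquad\bar e:=\mathcal B+4H^2\sqrt K/\gamma.\tag{13}$$

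**The largest multiplier.** Suppose that $\bar Y>\eta\bar e$, and choose $k$ with $Y_k=\bar Y$. Let $W=\lceil10S/\bar Y\rceil$. Since $\bar Y\le S$, we have $W\le11S/\bar Y$.

If $k\le W$, summing (12) with $\bar\pi$ gives $\bar Y^2/(2\eta)\le E+2HW$.

If $k>W$, take any $j\in\{k-W,\dots,k-1\}$ and sum (12) from $j$ to $k-1$ with $\pi=\pi^j$. This gives
$$\frac{\bar Y^2}{2\eta}\le\frac{Y_j^2}{2\eta}+2HW+u_j\sum_{i=j}^{k-1}Y_i.$$
We average this over $j$. We have $\sum_jY_j^2\le\bar YS$. Exchanging the order of summation and using (13),
$$\sum_{j=k-W}^{k-1}u_j\sum_{i=j}^{k-1}Y_i=\sum_{i=k-W}^{k-1}Y_i\sum_{j=k-W}^{i}u_j\le\frac{2S\bar Y}{\eta}.$$
Since $S/W\le\bar Y/10$, the average yields $\bar Y^2/(2\eta)\le\bar Y^2/(4\eta)+2HW$.

In both cases, $\bar Y^2\le4\eta E+88\eta HS/\bar Y$. One of the two terms on the right is at least $\bar Y^2/2$. Including the case $\bar Y\le\eta\bar e$, we conclude that
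$$\bar Y\le\max\big\{\eta\bar e,\ H\sqrt{8\log|\mathcal A|},\ 9(H/\gamma)^{1/3}K^{1/6}\big\}.\tag{14}$$
Substituting into (13) proves the violation upper bound.

**Lower bound.** Let $H=1$, $|\mathcal A|=4$ and $K\ge\max\{25,\gamma^{-4}\}$. Evaluation is exact, so the preceding bounds hold surely with $\mathcal B=0$. By (14), for every reward sequence,
$$\bar Y\le\Lambda:=9\gamma^{-1/3}K^{1/6},\qquad\overline{\mathrm{Reg}}\le7\sqrt K.$$
Here $\Lambda\ge1/\gamma$. By Remark 1, the algorithm is a $(\Lambda,0,\sqrt K\log4)$-learner on the instance of Theorem 2. That theorem gives
$$\mathrm{Vio}(K)\ge\frac{2^{-34}K}{\gamma\Lambda^2}-O(\sqrt K)=\frac{2^{-34}}{81}\,\gamma^{-1/3}K^{2/3}-O(\sqrt K).\qquad∎$$

## Appendix G. Auxiliary Lemma

**Lemma 5** ([18], Lemma 1)**.** Let $\pi,\pi'$ be policies and let $Q_h:\mathcal S\times\mathcal A\to\mathbb R$ be arbitrary. Set $V_h(s)=\langle Q_h(s,\cdot),\pi'_h(\cdot|s)\rangle$ and $V_{H+1}=0$. For any reward function $\ell$,
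$$\begin{aligned}V^{\ell,\pi}-V_1(s_1)={}&\mathbb E_\pi\Big[\sum_h\langle Q_h(s_h,\cdot),\pi_h(\cdot|s_h)-\pi'_h(\cdot|s_h)\rangle\Big]\\&+\mathbb E_\pi\Big[\sum_h(\ell_h+P_hV_{h+1}-Q_h)(s_h,a_h)\Big].\end{aligned}$$
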